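\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\newcommand\eps{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newtheorem{theorem}{Theorem}

\title{Recovery of an integer vector from noisy Vandermonde measurements modulo a prime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
We ask whether the Konyagin--Sudakov measurements of a sparse integer vector can still be decoded quickly when each of them has an error as large as a power of the modulus $p$. For almost all $s$-sparse vectors we remove such errors in time polynomial in $\log p$, as soon as the number $m$ of measurements exceeds $2s$. For large $m$ the errors may reach $p^{1-3.37s/m}$. The algorithm is a version of Coppersmith's method in which a symmetry of the matrix replaces the usual unproved assumption. With more rows and some columns deleted, we recover every sparse vector.
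\end{abstract}

Integer sparse recovery was introduced in \cite{FNS} as a problem about noisy measurements. Konyagin and Sudakov \cite{KS} proposed for it an integer $m\times p$ matrix $\Phi$ with
\[
\phi_{lj}\equiv k_j j^{l}\pmod p,\qquad 0\le l<m,\quad 1\le j\le p,
\]
where $p$ is prime and the multipliers $k_j$ are not divisible by $p$. Ryutin \cite{R} showed how to find $x\in\Z^p$ from $\Phi x$ when $x$ has $s\le m/2$ non-zero coordinates. His algorithm begins by finding a linear recursion for $\Phi x \bmod p$, and errors of size $1$ already destroy this recursion. We ask what can be done with
\begin{equation}\label{prob}
y=\Phi x+e,\qquad e\in\Z^m,\quad \|e\|_\infty\le E,
\end{equation}
when $E$ is a power of $p$. Real errors are reduced to this case by rounding $y$. If one may change the matrix, robustness can be obtained by multiplying it by $2E+1$, as noted in \cite{KS}. Here the matrix is given, and its multipliers are arbitrary.

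It is enough to find $e$, since the algorithm of \cite{R} then gives $x$. We use only $y\bmod p$. Thus our task is to restore $m$ terms of a linear recurrent sequence modulo $p$ from their leading digits, when the recursion is unknown.

The closest earlier work concerns pseudorandom generators. Stern's method \cite{St}, analysed in \cite{JS,CS}, treats recursions of order one by searching for short polynomials that annihilate the sequence. It was extended to higher orders in \cite{SZZ}, as far as we know without a complete proof. In part 6 we analyse a version of it, which for odd $m$ cannot pass $E\approx p^{1-4s/(m+1)}$ and so needs $m\ge4s$. Coppersmith's method \cite{Cop} often gives better exponents in problems of this kind, see \cite{BVZ}. In several variables, however, one normally has to \emph{assume} that the polynomials it produces determine the root. We avoid this assumption.

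We need three known results. Below $|\cdot|$ is the Euclidean norm, $\lambda_i(L)$ are the successive minima of a lattice $L$ of rank $N$, and $L^*$ is its dual. A subspace $W$ is \emph{rational} if it is spanned by $L\cap W$. Its covolume is that of $L\cap W$, and the zero subspace has covolume $1$.

\smallskip
(L) For $L$ given by integer vectors, one can find in polynomial time a basis with $2^{-(N-1)/2}\le |b_i|/\lambda_i(L)\le 2^{(N-1)/2}$ for all $i$ \cite{LLL}.

(T) We have $\lambda_N(L)\lambda_1(L^*)\le N$ \cite{Ban}.

(N) Let $X$ be a nilpotent operator. Suppose that for every rational $W$ the covolume of $\exp(tX)(L\cap W)$ is at least $1$ for some $t\in[0,T]$. Then for all $\eta>0$ the set of $t\in[0,T]$ with $\lambda_1(\exp(tX)L)<\eta$ has measure at most $C\eta^cT$. Here $C,c>0$ depend only on $N$ (\cite{KM}, Theorem 5.2 and Proposition 3.2).
\smallskip

For $\alpha=(\alpha_0,\dots,\alpha_{m-1})\in\R_{\ge0}^m$, let $\gamma_r(\alpha)$ be the largest sum $\sum_{l\in T}\alpha_l$ over the sets $T$ that can be covered by $r$ pairs of consecutive integers. Put
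\[
Q=\{\alpha\in\R_{\ge0}^m:\ \alpha_l+\alpha_{l+1}\le1,\ 0\le l<m-1\},\qquad
\kappa(s,m)=1-\frac{\int_Q\gamma_s(\alpha)\,d\alpha}{\int_Q\|\alpha\|_1\,d\alpha}.
\]

\begin{theorem}\label{th1}
Let $s\ge1$ and $m\ge 2s+1$. Then $\kappa(s,m)>0$. For every fixed $\kappa\in(0,\kappa(s,m))$ there are $\delta>0$ and a deterministic algorithm with the following property. Among the vectors of $\F_p^p$ with $s$ non-zero coordinates there is an exceptional set of proportion $O(p^{-\delta})$. If $x\bmod p$ is any of the others and $\|e\|_\infty\le p^\kappa$, the algorithm finds $e$ from $y\bmod p$ in $(\log p)^{O(1)}$ bit operations. The implied constants depend on $s,m,\kappa$.

Moreover, $\kappa(s,m)>1-4s/(m+1)$ for odd $m$, and for all $m$
\[
\kappa(s,m)\ge 1-\Bigl(\frac{2\pi^2}{\pi^2-4}+O\Bigl(\frac1m\Bigr)\Bigr)\frac sm,\qquad \frac{2\pi^2}{\pi^2-4}=3.3629\ldots,
\]
where the last implied constant is absolute.
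\end{theorem}

There are $\asymp p^{2s}$ vectors $\Phi x\bmod p$ to be told apart, so the residues of $y$ cannot allow an exponent larger than $1-2s/m$. In particular, the condition $m\ge2s+1$ is sharp for the problem modulo $p$.

Some exceptions are unavoidable. For example, the column $j=1$ may consist of ones, and then it cannot be told from noise. Our second result removes the exceptions by deleting columns.

\begin{theorem}\label{th2}
Let $0<\theta,\eps<1$, $m=2n-1$ and $p\ge2^{25n/\theta}$. Let $J\subset\{1,\dots,p\}$ be one of the following sets.

{\rm(a)} For $n\ge 10s^2/(\theta\eps)$, the complement of an explicit set of at most $p^\eps$ indices.

{\rm(b)} For $n\ge10s/(\theta\eps)$, a uniformly random set of $\lfloor p^{1-\eps}\rfloor$ indices.

\noindent There is a deterministic algorithm, running in time polynomial in $m$ and $\log p$, that finds $e$ from $y\bmod p$ for \emph{every} $x$ supported on at most $s$ indices of $J$ and every $e$ with $\|e\|_\infty\le p^{1-\theta}$. In case {\rm(b)} this holds with probability at least $1-2p^{-\eps/2}$ over the choice of $J$.
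\end{theorem}

The plan for Theorem \ref{th1} is as follows. We build a lattice of polynomials whose short vectors vanish at $e$. We do not try to solve these polynomial equations. Instead we show that their span is usually invariant under an action of $SL_2$ with centre $e$, and we find the centre by linear algebra. This occupies parts 1--5, where $C$ denotes constants depending only on $s,m,\kappa$. There we may assume that $\kappa$ is rational and $p$ is large. Parts 6--8 prove Theorem \ref{th2}.

\medskip
1. {\bf A space of polynomials.} Put $\nu(a,b)=(a^{m-1},a^{m-2}b,\dots,b^{m-1})$, so that the $j$-th column of $\Phi$ is congruent to $k_j\nu(1,j)$. Define nilpotent operators on $\R^m$ by
\[
(X_1z)_l=l\,z_{l-1},\qquad (X_2z)_l=(m-1-l)\,z_{l+1},
\]
and let $U_i^t=\exp(tX_i)$. Then $U_1^t\nu(a,b)=\nu(a,b+ta)$ and $U_2^t\nu(a,b)=\nu(a+tb,b)$. The matrices $U_i^{\pm1}$ are integral, and $U_i^p\equiv1\pmod p$. This is the irreducible $m$-dimensional representation of $SL_2$.

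Fix an integer $\mu\ge1$. Let $V$ be the space of real polynomials $F(z_0,\dots,z_{m-1})$ whose derivative of order $\mu+1$ in every direction $\nu(a,b)$ is zero. It is invariant under translations, dilations and the maps $U_i^t$ applied to $z$. We construct a basis of $V$ indexed by $\mu Q\cap\Z^m$. The products of Hankel minors that we use are those of Conca \cite{Con}, and we prove what we need about them.

Call a set $\chi=\{a_1<\dots<a_k\}\subset\{0,\dots,m-1\}$ a \emph{chain} if $a_{i+1}\ge a_i+2$ for all $i$. We identify it with its indicator vector. Given a non-zero $\alpha\in\Z_{\ge0}^m$ with support $A$, choose a chain $\chi\subset A$ greedily from the left. Every element of $A\setminus\chi$ then has its left neighbour in $\chi$. If $\chi$ has $k$ elements, we claim that
\begin{equation}\label{greedy}
\gamma_r(\alpha)\ge\gamma_r(\alpha-\chi)+\min(k,r)\qquad(r\ge1).
\end{equation}
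Let $T\subset A$ attain $\gamma_r(\alpha-\chi)$ and be maximal by inclusion among the subsets of $A$ that can be covered by $r$ pairs. It suffices to show that $T$ contains at least $\min(k,r)$ elements of $\chi$. This is clear if $T=A$.

Otherwise, cover $T$ greedily from the left by disjoint pairs $\{b,b+1\}$ with $b\in T$. By maximality there are exactly $r$ pairs, and $T$ is the intersection of their union with $A$. Suppose that one of them, $\{b,b+1\}$, misses $\chi$. Then $b+1\notin A$. Let $b,b-2,\dots,b-2i$ be the longest run of left ends of our pairs. Successively we get $b-1\in\chi$, $b-3\in\chi,\dots,b-2i-1\in\chi$. The last element is not covered. Moving these $i+1$ pairs one step to the left therefore enlarges $T$, a contradiction. So every pair meets $\chi$, and \eqref{greedy} follows.

Now let $\alpha\in\mu Q\cap\Z^m$, which means $\gamma_1(\alpha)\le\mu$. Removing greedy chains one after another and using \eqref{greedy} with $r=1$ and $r=s$, we obtain
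\begin{equation}\label{dec}
\alpha=\chi_1+\dots+\chi_h,\qquad h\le\mu,\qquad
\sum_{i=1}^h\max(\|\chi_i\|_1-s,\,0)\ge\|\alpha\|_1-\gamma_s(\alpha).
\end{equation}
For a chain $\chi=\{a_1<\dots<a_k\}$ put $\Delta_\chi(z)=\det(z_{a_i-i+l})_{i,l=1}^k$. Let $F_\alpha=\Delta_{\chi_1}\cdots\Delta_{\chi_h}$, with $F_0=1$. At $z=\nu(a,b)$ each of these matrices has rank at most one. Hence $\Delta_\chi$ is affine along the direction $\nu(a,b)$, and $F_\alpha\in V$.

Give the monomial $z^\alpha$ the weight $\sum_l l^2\alpha_l$. Since $a_i-i$ is strictly increasing, the diagonal term is the unique term of largest weight in $\Delta_\chi$. Thus $F_\alpha$ is homogeneous of degree $\|\alpha\|_1$ and equals $z^\alpha$ plus terms of smaller weight.

Conversely, let $z^\alpha$ be a monomial of largest weight in some non-zero $F\in V$, and suppose that $\alpha_l+\alpha_{l+1}>\mu$. Take an integer vector $\beta$ supported on $\{l,l+1\}$, with $0\le\beta\le\alpha$ and $\|\beta\|_1=\mu+1$. The coefficient of $t^{\sum i\beta_i}$ in $(\sum_i t^i\partial_i)^{\mu+1}$ is a differential operator that annihilates $F$. It is a positive combination of the $\partial^{\beta'}$ with $\|\beta'\|_1=\|\beta\|_1$ and $\sum i\beta_i'=\sum i\beta_i$. Every such $\beta'\ne\beta$ has larger weight than $\beta$, because $\sum(i-l)(i-l-1)\beta_i'>0$. So when we apply the operator to $F$, only $z^\alpha$ contributes to the coefficient of $z^{\alpha-\beta}$, and this coefficient is non-zero. The contradiction shows that $\alpha\in\mu Q$.

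By subtracting leading terms we conclude that the $F_\alpha$, $\alpha\in\mu Q\cap\Z^m$, form a basis of $V$ and a $\Z$-basis of $V_\Z=V\cap\Z[z]$. Let $N=\dim V$. As $\kappa<\kappa(s,m)$, a comparison of Riemann sums with integrals allows us to fix $\mu$ so large that
\[
\sigma=\frac1N\sum_{\alpha\in\mu Q\cap\Z^m}\bigl((1-\kappa)\|\alpha\|_1-\gamma_s(\alpha)\bigr)>0.
\]

\medskip
2. {\bf The lattice.} Put $E=\lfloor p^\kappa\rfloor$ and $q=p^{m\mu}$. Let $\mathcal M$ consist of those $F\in V_\Z$ for which
\[
F\Bigl(\sum_{i=1}^s\xi_i\nu(a_i,b_i)+pw\Bigr),
\]
regarded as a polynomial in all the variables $\xi_i,a_i,b_i,w_0,\dots,w_{m-1}$, has every coefficient divisible by $q$. This is a system of linear congruences of bounded size, so a basis of $\mathcal M$ can be computed in time polynomial in $\log p$. Integer substitutions of the variables show that $\mathcal M$ is invariant under $U_1^{\pm1}$, $U_2^{\pm1}$ and translations by $p\Z^m$.

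If a $k\times k$ matrix $A$ has rank at most $s$ and $k\ge s$, then $\det(A+pB)$ is divisible by $p^{k-s}$. Together with \eqref{dec} this gives
\begin{equation}\label{basis}
q\,p^{\gamma_s(\alpha)-\|\alpha\|_1}F_\alpha\in\mathcal M.
\end{equation}
For $u\in\Z^m$ define
\[
L_u=\{F(u-z):F\in\mathcal M\}\subset V_\Z.
\]
This lattice depends only on $u\bmod p$. Let $U_i^t$ act on $V$ by $G(z)\mapsto G(U_i^{-t}z)$. Then
\begin{equation}\label{equiv}
U_iL_u=L_{U_iu}.
\end{equation}

We measure $G\in V$ by the Euclidean norm $|G|$ of the coefficient vector of $G(Ez)$. The substitution $z\mapsto Ez$ commutes with $U_i^t$, so these operators have norm at most $C$ for $|t|\le1$. A translation by a vector $e$ with $\|e\|_\infty\le E$ also changes lengths by a factor of at most $C$.

The map $F(z)\mapsto F(u-z)$ is an involution, so $L_u$ and $\mathcal M$ have the same covolume. We have $|F_\alpha|\le CE^{\|\alpha\|_1}$. Hence \eqref{basis}, Hadamard's inequality and Minkowski's theorem give
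\begin{equation}\label{mink}
\lambda_1(L_u)\le Cqp^{-\sigma}.
\end{equation}

Let $\Sigma\subset\F_p^m$ be the set of linear combinations of at most $s$ vectors $\nu(a,b)$ with $a,b\in\F_p$. It is invariant under $U_1$ and $U_2$. If $u\bmod p\in\Sigma$ and $G\in L_u$, then $q$ divides $G(0)$. Therefore
\begin{equation}\label{vanish}
G(0)=0\qquad\text{whenever } u\bmod p\in\Sigma,\ G\in L_u,\ |G|<q.
\end{equation}

\medskip
3. {\bf Short vectors span an invariant subspace.} Say that a lattice has an \emph{$R$-gap at $\tau$} if none of its successive minima lies in $[\tau/R,\tau R]$. In that case we call the span of its vectors shorter than $\tau$ the \emph{short subspace}.

Let $U^t$ be one of the two groups $U_i^t$ acting on $V$. We claim that there is $c>0$, depending only on $N$, such that for every full lattice $L\subset V$, every $\tau>0$ and every $R\ge1$,
\begin{equation}\label{claim}
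\parbox{0.8\textwidth}{the positive integers $k$ for which $U^kL$ has an $R$-gap at $\tau$ with a short subspace that is not $U^t$-invariant form a set of upper density at most $CR^{-c}$.}
\end{equation}

By scaling we may take $\tau=1$. A lattice has only finitely many rational subspaces of covolume at most $1$. So we can choose an invariant rational subspace $S$, possibly $0$ or $V$, of least covolume. Consider the projection $L'$ of $L$ to $V/S$ and the lattice $L''=(L\cap S)^*$. The group acts on both ambient spaces, with norms at most $C$ for $|t|\le1$.

Every invariant rational subspace for $L'$ or $L''$ has covolume $\operatorname{covol}W/\operatorname{covol}S$, where $W$ is an invariant rational subspace containing $S$ or contained in $S$, respectively. This ratio is at least $1$. Each of the finitely many subspaces of smaller covolume is therefore not invariant. The orbit of its Pl\"ucker vector is a non-constant polynomial in $t$, and so it is unbounded. Thus (N) applies to $L'$ and $L''$ for all large $T$. (A lattice of rank zero needs no attention.)

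A short vector at time $k$ stays short, up to a factor $C$, throughout $[k,k+1]$. So for all $k$ outside a set of upper density $CR^{-c}$ we have
\[
\lambda_1(U^kL')\ge1/R,\qquad \lambda_1(U^kL'')\ge N/R.
\]
By the first inequality, all vectors of $U^kL$ shorter than $1/R$ lie in $S$. By the second and (T), the space $S$ is spanned by vectors of $U^kL$ of length at most $R$. If $U^kL$ has an $R$-gap at $1$, its short subspace must then be $S$. This proves \eqref{claim}.

Now put
\[
R=\lfloor p^{\sigma/(5N+8)}\rfloor,\qquad \tau_i=qR^{-5i}\quad(1\le i\le N+1).
\]
Call $u\in\Sigma$ \emph{good} if, whenever $L_u$ has an $R$-gap at one of the $\tau_i$, the corresponding short subspace is invariant under both $U_1^t$ and $U_2^t$.

By \eqref{equiv}, the lattices $U_1^kL_u$ run periodically through the lattices of the $U_1$-orbit of $u$ in $\Sigma$. Hence \eqref{claim} shows that invariance under $U_1^t$ fails for a proportion at most $CR^{-c}$ of every such orbit. The same holds for $U_2$. So all but a proportion $O(p^{-\delta})$ of $\Sigma$ is good, for some $\delta>0$.

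The set $\Sigma$ has $O(p^{2s})$ elements. Since $m\ge2s$, the matrix $\Phi$ maps the $\binom ps(p-1)^s$ vectors of $\F_p^p$ with $s$ non-zero coordinates injectively into $\Sigma$. We declare exceptional those whose image is not good. Their proportion is $O(p^{-\delta})$.

\medskip
4. {\bf The algorithm.} Its input is $y\bmod p$.

(i) Compute $L_y$ and a basis $b_1,\dots,b_N$ as in (L).

(ii) The $N+1$ intervals $[\tau_iR^{-2},\tau_iR^2]$ are disjoint. Choose one that contains no $|b_l|$, and call the corresponding threshold $\tau$. Let $B$ be the span of the $b_l$ with $|b_l|<\tau$.

(iii) Output the vector $v$ that satisfies
\begin{equation}\label{lin}
\sum_{k=0}^{m-1}\bigl(X_i(z-v)\bigr)_k\,\frac{\partial b_l}{\partial z_k}\in B
\qquad\text{for $i=1,2$ and all $b_l\in B$.}
\end{equation}

Condition \eqref{lin} is a system of linear equations for $v$. All three steps deal with a bounded number of integers of $O(\log p)$ bits, which gives the stated running time. We show that if $u=\Phi x$ is good modulo $p$, then $e$ is the only solution of \eqref{lin}.

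Since $y=u+e$, we have $L_y=\{G(z-e):G\in L_u\}$. So $|b_l|$ and $\lambda_l(L_u)$ differ by a factor of at most $C$. For large $p$ it follows that $L_u$ has an $R$-gap at $\tau$, and that its short subspace $S$ has the same dimension as $B$. For $b_l\in B$ the polynomial $b_l(z+e)$ lies in $L_u$ and has length at most $C\tau R^{-2}<\tau$. Therefore
\[
B=\{G(z-e):G\in S\}.
\]
By \eqref{mink} we have $\lambda_1(L_u)\le C\tau R^{-3}$, so $S\ne0$. By \eqref{vanish} every element of $S$ vanishes at the origin.

As $u$ is good, $S$ is invariant under $U_1^t$ and $U_2^t$. Differentiating at $t=0$, we see that $v=e$ satisfies \eqref{lin}. Let $v$ be any solution, and subtract the two systems. We find that $X_1(v-e)$ and $X_2(v-e)$ belong to
\[
Z=\{w\in\R^m:\ \partial_wS\subset S\},
\]
where $\partial_w$ is the derivative in the direction $w$. The subspace $Z$ is invariant under both groups, so by irreducibility it is $0$ or $\R^m$. If $Z=\R^m$, repeated differentiation produces a non-zero constant in $S$, which is impossible. Hence $X_1(v-e)=X_2(v-e)=0$. The formulas for $X_1$ and $X_2$ now give $v=e$.

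\medskip
5. {\bf The exponent.} For $m\ge2s+1$ we have $\gamma_s(\alpha)<\|\alpha\|_1$ in the interior of $Q$, so $\kappa(s,m)>0$. Let $\bar\alpha_l$ be the mean of $\alpha_l$ on $Q$, and let $A_m=\sum_l\bar\alpha_l$. Since $\gamma_s<s$ in the interior of $Q$,
\[
\kappa(s,m)>1-s/A_m.
\]
Given the other coordinates, $\alpha_l$ is uniform on $[0,1-\max(\alpha_{l-1},\alpha_{l+1})]$, where absent coordinates count as zero. Hence $2\bar\alpha_l+\bar\alpha_{l-1}+\bar\alpha_{l+1}\ge1$. For odd $m$, summation over even $l$ gives $A_m\ge(m+1)/4$.

For the asymptotic bound consider the self-adjoint operator $Kf(t)=\int_0^{1-t}f$ on $L^2[0,1]$. The functions $\cos((2k+1)\pi t/2)$, $k\ge0$, form an orthogonal basis of eigenfunctions, with eigenvalues $2(-1)^k/((2k+1)\pi)$. The density of $\alpha_l$ is proportional to $(K^l1)(K^{m-1-l}1)$. Therefore
\[
\bar\alpha_l=\int_0^12t\cos^2\frac{\pi t}2\,dt+O(3^{-l}+3^{l-m})=\frac12-\frac2{\pi^2}+O(3^{-l}+3^{l-m}).
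\]
So $A_m=(1/2-2/\pi^2)m+O(1)$, and Theorem \ref{th1} is proved.

\medskip
6. {\bf The algorithm for Theorem \ref{th2}.} Here we use Stern's idea. Let $m=2n-1$ and $E=\lfloor p^{1-\theta}\rfloor$, and let $I$ be the support of $x$. Let $\Lambda$ be the lattice of all $w\in\Z^n$ that are congruent modulo $p$ to a linear combination of the vectors $(j^l)_{0\le l<n}$, $j\in I$. Put $D=\lambda_1(\Lambda)$. We show how to find $e$ when
\begin{equation}\label{cond}
D^2\ge2^{n+1}n^2pE.
\end{equation}

Form the $n\times n$ Hankel matrices $Y=(y_{i+l})$ and $H=(e_{i+l})$, and regard $a\in\Z^n$ as a polynomial of degree less than $n$. Then
\[
\bigl((Y-H)a\bigr)_l\equiv\sum_{j\in I}k_jx_ja(j)j^l\pmod p,\qquad |Ha|\le nE|a|.
\]
The lattice $p\Lambda^*$ consists of the polynomials that vanish on $I$ modulo $p$. By (T) it contains $n$ independent vectors of length at most $np/D$. For each such $a$, the vector $(nEa,Ha)$ belongs to the known lattice
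\[
\{(nEa,b):\ a,b\in\Z^n,\ b\equiv Ya \pmod p\}.
\]
So the $n$-th minimum of this lattice of rank $2n$ is at most $\sqrt2\,n^2Ep/D$.

Apply (L), and let $(nEa,b)$ be any of the first $n$ basis vectors. Its length is at most $2^nn^2Ep/D$. The vector $b-Ha$ lies in $\Lambda$, and by \eqref{cond} its length is at most $\sqrt2\cdot2^nn^2Ep/D<D$. Hence $b=Ha$. The $n$ vectors $a$ obtained in this way are therefore independent, and the equations $b=Ha$ determine $H$, that is, $e$.

For a support of size $s$, Minkowski's theorem gives $D\le\sqrt n\,p^{1-s/n}$. This is why \eqref{cond} cannot hold beyond $E\approx p^{1-4s/(m+1)}$.

\medskip
7. {\bf Small recurrent sequences.} To describe the supports that violate \eqref{cond}, we show that a small recurrent sequence modulo $p$ satisfies a recursion over $\Z$ of small height. The use of Hankel determinants for this purpose goes back to Kronecker, Borel and Dwork. For a single geometric progression, a related argument appears in \cite{K}.

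Write $\mathrm M(g)$ for the Mahler measure of a polynomial $g$. Let $I'\subset\F_p$ have $r\ge1$ elements, and let $2r/n<\vartheta<1$. Suppose that $w\in\Z^n$ satisfies $|w|\le p^{1-\vartheta}$ and $w_l\equiv\sum_{j\in I'}\xi_jj^l\pmod p$, with all $\xi_j\ne0$. We claim that there is a primitive $g\in\Z[t]$ with
\begin{equation}\label{g}
\deg g\le r/\vartheta,\qquad \mathrm M(g)\le p^{r/n},\qquad g(j)\equiv0\pmod p\quad(j\in I').
\end{equation}

Let $H_k$ be the matrix $(w_{i+l})$ with $0\le i<k$ and $0\le l\le n-k$. Suppose that its rows are independent over $\R$. They generate a lattice of covolume at most $p^{(1-\vartheta)k}$. Since $H_k$ has rank at most $r$ modulo $p$, this lattice has index at least $p^{k-r}$ in the lattice $P_k$ of all integer points of its span. So
\[
1\le\operatorname{covol}P_k\le p^{r-\vartheta k}.
\]
Let $\rho$ be the largest $k$ for which the rows are independent. As $w\ne0$, we have $1\le\rho\le r/\vartheta<n/2$.

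A dependence among the rows of $H_{\rho+1}$ gives a primitive polynomial $g=\sum_{i\le\rho}g_it^i$ with $\sum_ig_iw_{i+l}=0$ for $0\le l<n-\rho$. Modulo $p$ these equations read $\sum_{j\in I'}\xi_jg(j)j^l=0$. Since $n-\rho>r$, the polynomial $g$ vanishes on $I'$ modulo $p$.

The kernel of $H_\rho$ has dimension $n+1-2\rho$ and contains $g,tg,\dots,t^{n-2\rho}g$. By Gauss's lemma these vectors form a basis of its integer points. That lattice is the orthogonal lattice of $P_\rho$ and so has the same covolume. The distance from $t^ag$ to the span of the preceding vectors equals $|gh|$ for some monic real polynomial $h$. By Landau's inequality, $|gh|\ge\mathrm M(gh)\ge\mathrm M(g)$. Hence
\[
\mathrm M(g)^{n+1-2\rho}\le p^{r-\vartheta\rho}\le p^{r(n-2\rho)/n},
\]
which proves \eqref{g}.

\medskip
8. {\bf The choice of columns.} Suppose that \eqref{cond} fails for a support $I$ of size at most $s$. Since $n2^{(n+1)/2}\le4^n\le p^{\theta/6}$, we get $D\le p^{1-\theta/3}$. In particular, a shortest vector of $\Lambda$ is non-zero modulo $p$. In both cases of the theorem $2s/n<\theta/3$, so part 7 applies with $\vartheta=\theta/3$.

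Put $\rho_r=\lfloor3r/\theta\rfloor$. Let $\mathcal G_r$ be the set of primitive polynomials of degree at most $\rho_r$ whose coefficients are at most $2^{\rho_r}p^{r/n}$ in absolute value. The coefficients of any polynomial $g$ are bounded by $2^{\deg g}\mathrm M(g)$. So, for some $1\le r\le s$, the set $I$ contains $r$ roots modulo $p$ of one polynomial from $\mathcal G_r$.

Each $g\in\mathcal G_r$ has at most $\rho_r$ roots in $\F_p$. The number of pairs consisting of such a $g$ and a set of its roots is therefore at most
\[
2^{\rho_r}\bigl(2^{\rho_r+2}p^{r/n}\bigr)^{\rho_r+1}\le2^{25r^2/\theta^2}p^{4r^2/(\theta n)}\le p^{5r^2/(\theta n)}.
\]

In case (a) we delete all roots of the polynomials in $\mathcal G_s$, which contains every $\mathcal G_r$ with $r\le s$. This removes at most $p^\eps$ indices. In case (b) there are at most $p^{\eps r/2}$ forbidden sets of size $r$, and $J$ contains a given one with probability at most $p^{-\eps r}$. The probability that it contains any of them is at most $\sum_{r\ge1}p^{-\eps r/2}\le2p^{-\eps/2}$. Theorem \ref{th2} is proved.

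\medskip
{\bf Remark 1.} For fixed $\eps$, the order $s/\theta$ of the number of rows in Theorem \ref{th2}(b) is optimal. This holds for any matrix with $d=\lfloor p^{1-\eps}\rfloor$ columns and entries bounded by $p$, and for any decoder. Indeed, the images of the $\binom ds$ zero-one vectors with $s$ ones must be more than $2E$ apart in the maximum norm. Hence $\binom ds\le(sp/E+1)^m$, and $m\ge(1-\eps-o(1))s/\theta$ for fixed $s$ as $p\to\infty$.

{\bf Remark 2.} Let $f\in\F_p[t]$ have at most $s$ terms, with $f(0)=0$ and $\deg f\le p^{1-2\eps}$. Suppose that a black box returns its values with errors at most $p^{1-\theta}$, and let $n$ and $p$ be as in Theorem \ref{th2}(a). For a random $h\in\F_p$, the sequence $f(t_0h^l)$ is a combination of geometric progressions whose ratios are the powers $h^d$, where $d$ runs over the exponents of $f$. Each ratio is a deleted index with probability at most $p^{-\eps}$. So we obtain any prescribed value $f(t_0)$ exactly, in polynomial time, with probability at least $1-sp^{-\eps}$. In contrast to the noisy interpolation algorithm of \cite{SW}, the exponents of $f$ need not be known.

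{\bf Remark 3.} Theorem \ref{th1} is asymptotic in $p$, and the dimension $N$ of its lattice grows at least exponentially with $m$. We do not know whether an algorithm polynomial in $\log p$ can reach the counting bound $1-2s/m$. In the smallest case $\kappa(1,3)=1/4$, while that bound is $1/3$.

\begin{thebibliography}{99}

\bibitem{FNS} L. Fukshansky, D. Needell, B. Sudakov, An algebraic perspective on integer sparse recovery, {\it Appl. Math. Comput.} {\bf 340} (2019), 31--42.

\bibitem{KS} S.V. Konyagin, B. Sudakov, An extremal problem for integer sparse recovery, arXiv:1904.08661.

\bibitem{R} K.S. Ryutin, The algorithm for the recovery of integer vector via linear measurements, arXiv:1905.02687.

\bibitem{St} J. Stern, Secret linear congruential generators are not cryptographically secure, {\it Proc. 28th FOCS} (1987), 421--426.

\bibitem{JS} A. Joux, J. Stern, Lattice reduction: a toolbox for the cryptanalyst, {\it J. Cryptology} {\bf 11} (1998), 161--185.

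\bibitem{CS} S. Contini, I.E. Shparlinski, On Stern's attack against secret truncated linear congruential generators, {\it Lecture Notes in Comput. Sci.} {\bf 3574} (2005), 52--60.

\bibitem{SZZ} H.-Y. Sun, X.-Y. Zhu, Q.-X. Zheng, Predicting truncated multiple recursive generators with unknown parameters, {\it Des. Codes Cryptogr.} {\bf 88} (2020), 1083--1102.

\bibitem{Cop} D. Coppersmith, Small solutions to polynomial equations, and low exponent RSA vulnerabilities, {\it J. Cryptology} {\bf 10} (1997), 233--260.

\bibitem{BVZ} A. Bauer, D. Vergnaud, J.-C. Zapalowicz, Inferring sequences produced by nonlinear pseudorandom number generators using Coppersmith's methods, {\it Lecture Notes in Comput. Sci.} {\bf 7293} (2012), 609--626.

\bibitem{LLL} A.K. Lenstra, H.W. Lenstra, L. Lov\'asz, Factoring polynomials with rational coefficients, {\it Math. Ann.} {\bf 261} (1982), 515--534.

\bibitem{Ban} W. Banaszczyk, New bounds in some transference theorems in the geometry of numbers, {\it Math. Ann.} {\bf 296} (1993), 625--635.

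\bibitem{KM} D.Y. Kleinbock, G.A. Margulis, Flows on homogeneous spaces and Diophantine approximation on manifolds, {\it Ann. of Math.} {\bf 148} (1998), 339--360.

\bibitem{Con} A. Conca, Straightening law and powers of determinantal ideals of Hankel matrices, {\it Adv. Math.} {\bf 138} (1998), 263--292.

\bibitem{K} S.V. Konyagin, On estimates of Gaussian sums and Waring's problem for a prime modulus, {\it Trudy Mat. Inst. Steklov.} {\bf 198} (1992), 111--124.

\bibitem{SW} I.E. Shparlinski, A. Winterhof, Noisy interpolation of sparse polynomials in finite fields, {\it Appl. Algebra Engrg. Comm. Comput.} {\bf 16} (2005), 307--317.

\end{thebibliography}
\end{document}
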